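# Sharp Sparsity Bounds for Approximate Inverses of Smooth Matérn Covariances on Grids

Claude

*Autonomous unpublished manuscript*

**Abstract**

The approximation to inverse Matérn covariances based on stochastic partial differential equations (SPDEs) misstates the power at high frequencies, however fine the grid. We determine how far any sparse matrix can improve on it when the smoothness $\nu$ is large. Consider an infinite grid in $d$ dimensions, with $s=\nu+d/2$ an integer and with the product $a$ of inverse range and spacing at most one. Among matrices that match the inverse within a fixed factor greater than one, the least average number of nonzeros per row is asymptotic to $\{8s\log s/(d\pi^2+a^2)\}^d$ as $s\to\infty$. The lower bound allows nonstationary matrices with arbitrary sparsity patterns, and a stationary construction attains it. For large $s$, every matrix with $O(s^d)$ nonzeros per row, the order used by the SPDE approximation, is wrong by a factor exponential in $s$. In the same regime we find the least bandwidth and the least number of observations needed for nearly optimal kriging.

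## 1 Introduction

A Matérn field on $\mathbb R^d$ with variance $\sigma^2$, inverse range $\alpha$ and smoothness $\nu$ has covariance
$$
\frac{\sigma^2}{2^{\nu-1}\Gamma(\nu)}(\alpha\|h\|)^\nu K_\nu(\alpha\|h\|)
$$
at lag $h$. Suppose that it is observed on a grid with spacing $\Delta$, and put $s=\nu+d/2$ and $a=\alpha\Delta$. For integer $s$, the SPDE approximation of Lindgren et al. (2011) replaces the inverse covariance by the $s$th power of a nearest-neighbor operator. Guinness (2019) showed that, as $a\to0$, this overstates the power at a high frequency by a factor of 3 when $d=1$, $\nu=3/2$, and by a factor of 2.69 when $d=2$, $\nu=1$. We ask how much of the error comes from the SPDE coefficients and how much is forced by sparsity itself.

Earlier work gives ways to do better at a fixed smoothness. Rue and Tjelmeland (2002) fitted Markov random fields to given covariances numerically. Bejancu (2020), building on Madych and Nelson (1990), proved that for integer $s$ the Matérn interpolation weights on a grid decay exponentially, uniformly in the spacing. For Green's functions of elliptic boundary value problems at $n$ points, Schäfer et al. (2021) showed that the approximation of Vecchia (1988) reaches Kullback–Leibler error $\varepsilon$ with $O(\log^d(n/\varepsilon))$ neighbors. The constants in these theorems depend on the smoothness in an unspecified way. We know of no earlier result that determines how the necessary number of nonzeros grows with the smoothness.

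We first observe that the factors 3 and 2.69 cannot be reduced without increasing the bandwidth. They are early terms of sequences that grow exponentially in $s$. Our main result is that rearranging the nonzeros, or multiplying their number by a constant, does not stop this growth. Bounded error requires order $(s\log s)^d$ nonzeros per row, and we find the leading constant.

The logarithm comes from aliasing, which gives the reciprocal of the spectral density a narrow peak at the highest frequency, with sides that fall exponentially. Exponential decay is the borderline case of the classical restrictions on band-limited functions (Koosis, 1988). Our lower bound uses standard propagation of smallness for holomorphic functions, applied along the antidiagonals of the matrix so that stationarity is not needed. Our construction uses the method of discretizing logarithmic potentials developed by Totik (1994), together with a multinomial expansion.

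Section 2 defines our measures of accuracy and sparsity. Section 3 states the theorems, Section 4 evaluates their constants, and Section 5 discusses their limits. The proofs are in the appendices.

## 2 Background

Throughout, $s>d/2$ is an integer and $0<a\le1$. Let $Y[j]$, $j\in\mathbb Z^d$, be the mean-zero field at location $\Delta j$. Following Guinness (2019), we use square brackets for functions on the grid and round brackets for spectra. Frequencies $\theta$ lie in $\mathbb T^d=[-\pi,\pi]^d$, and an integral written without a differential is an average over $\mathbb T^d$.

Up to a constant factor, which plays no role, the aliased spectral density is
$$
M(\theta)=\sum_{k\in\mathbb Z^d}\frac1{W(\theta+2\pi k)},\qquad W(\theta)=(a^2+\|\theta\|^2)^s .
$$
We also write $M$ for the covariance operator on $\ell^2(\mathbb Z^d)$. Its inverse has spectrum $1/M(\theta)$, whereas the SPDE approximation has spectrum $\{a^2+\sum_i(2-2\cos\theta_i)\}^s$.

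An *approximate inverse* is any bounded real symmetric operator $Q$ on $\ell^2(\mathbb Z^d)$, with entries $Q[j,k]$. Its *distortion* $\operatorname{cond}(Q)$ is the least $\kappa$ such that
$$
cM^{-1}\le Q\le c\kappa M^{-1}\quad\text{for some }c>0,
$$
in the order of quadratic forms. Thus, after one rescaling, the model with precision $Q$ gives the variance of every linear combination of observations correctly within a factor $\kappa$. By Proposition 1 in Appendix A, the distortion of the SPDE approximation is $\{(d\pi^2+a^2)/(4d+a^2)\}^s$, up to a factor bounded in terms of $d$.

The *bandwidth* of $Q$ is the supremum of $\|j-k\|_\infty$ over its nonzero entries. Its average number of nonzeros per row is
$$
\operatorname{nnz}(Q)=\liminf_{n\to\infty}\frac{\#\{(j,k):\|j\|_\infty\le n,\ Q[j,k]\ne0\}}{(2n+1)^d}.
$$
The SPDE approximation has bandwidth $s$ and order $s^d$ nonzeros per row. Let $N(\kappa)$ and $R(\kappa)$ be the infima of $\operatorname{nnz}(Q)$ and of the bandwidth over all $Q$ with $\operatorname{cond}(Q)\le\kappa$.

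For the asymptotic statements, fix $d$ and $\kappa_0>1$. For $\kappa\ge\kappa_0$ put
$$
\Lambda=\log\Big(\frac{s}{\log\kappa}\Big).
$$
The symbol $o(1)$ denotes a quantity that tends to zero as $\Lambda\to\infty$, uniformly over integers $s$, tolerances $\kappa\ge\kappa_0$ and $a\in(0,1]$. This limit forces $s\to\infty$. For fixed $\kappa$ we have $\Lambda\sim\log s$, but $\kappa$ may also grow at any subexponential rate.

## 3 Matérn Covariances and Sparse Approximations

### 3.1 Matrices with the SPDE Bandwidth

Our first theorem is elementary and concerns a fixed smoothness. Let $e_1=(1,0,\dots,0)$.

**Theorem 1.** *Fix $d$ and an integer $s>d/2$. If $Q_a$ has bandwidth at most $s$ for each $a$, then*
$$
\liminf_{a\to0}\operatorname{cond}(Q_a)\ \ge\ \frac{(\pi/2)^{2s}}{\sum_{k\in\mathbb Z^d}\|2k+e_1\|^{-2s}} .
$$

For $s=2$, the right side is 3 in one dimension and 2.69 in two. The errors found by Guinness (2019) are therefore unavoidable at this bandwidth.

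### 3.2 Arbitrary Sparsity Patterns

The next theorem is the main result.

**Theorem 2.** *For integer $s$, $0<a\le1$ and $\kappa\ge\kappa_0$, as $\Lambda\to\infty$,*
$$
N(\kappa)=\{1+o(1)\}\Big(\frac{8s\Lambda}{d\pi^2+a^2}\Big)^d .
$$

The proof also locates the nonzeros. If $\operatorname{cond}(Q)\le\kappa$, then only a fraction $o(1)$ of the entries with $\|j-k\|_\infty\le4s\Lambda/(d\pi^2+a^2)$ can vanish. Entries at longer lags cannot take their place.

Taking $\kappa=e^{cs}$ gives $\Lambda=\log(1/c)$, and choosing $c$ small yields the following consequence.

**Corollary 1.** *For every $d$ and $C$ there is $c>0$ such that, for all sufficiently large integers $s$ and all $0<a\le1$, $\operatorname{nnz}(Q)\le Cs^d$ implies $\operatorname{cond}(Q)\ge e^{cs}$.*

The lower bound also holds on large finite grids. It therefore applies to the precision matrices of Vecchia approximations, whatever their ordering and conditioning sets.

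**Corollary 2.** *With $s,a,\kappa$ as in Theorem 2, let $\Sigma_n$ be the covariance matrix of $Y$ on $\{1,\dots,n\}^d$. If symmetric matrices $Q_n$ satisfy $\kappa^{-1}\Sigma_n^{-1}\le Q_n\le\Sigma_n^{-1}$, then*
$$
\liminf_{n\to\infty}n^{-d}\,\#\{(j,k):Q_n[j,k]\ne0\}\ \ge\ \{1-o(1)\}\Big(\frac{8s\Lambda}{d\pi^2+a^2}\Big)^d .
$$

### 3.3 Bandwidth

In one dimension, an optimal matrix fills a band. In higher dimensions, the cube of lags identified above is not enough.

**Theorem 3.** *For integer $s$, $0<a\le1$ and $\kappa\ge\kappa_0$, as $\Lambda\to\infty$,*
$$
R(\kappa)=\{1+o(1)\}\frac{4s\Lambda}{\pi^2+a^2}.
$$
*A single stationary $Q$ with $\operatorname{cond}(Q)\le\kappa$ attains the asymptotic values in both Theorems 2 and 3.*

On a fine grid, some lags must therefore be about $d$ times as long as those in the cube, although they need only be a vanishing fraction of the total. In the plane, our stencil lies in a square together with four arms along the axes. The arms have width $O(s)$ and reach about twice as far as the square.

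### 3.4 Prediction

The same method shows how the screening effect (Stein, 2002) depends on the smoothness. The mean squared error for predicting $Y[0]$ from all other grid values is $(\int1/M)^{-1}$. Let $P(\kappa)$ be the least number of other sites, chosen freely, from which a linear predictor attains at most $\kappa$ times this error.

**Theorem 4.** *For integer $s$, $0<a\le1$ and $\kappa\ge\kappa_0$, as $\Lambda\to\infty$,*
$$
P(\kappa)=\{1+o(1)\}\Big(\frac{4s\Lambda}{d\pi^2+a^2}\Big)^d .
$$
*The sites in a cube centered at the origin attain this asymptotic value.*

## 4 Numerical Values

For $d=1$, the sum in Theorem 1 is $2(1-4^{-s})\zeta(2s)$, which gives the following exact lower bounds.

| $\nu$ | 1/2 | 3/2 | 5/2 | 7/2 | 9/2 |
|---|---|---|---|---|---|
| Bound on distortion | 1 | 3 | 15/2 | 315/17 | 2835/62 |

For $d=2$ and $a\to0$, the leading terms in Theorems 2–4 are about $0.164(s\Lambda)^2$ nonzeros per row, bandwidth $0.405\,s\Lambda$, and $0.041(s\Lambda)^2$ prediction sites. The SPDE stencil has $2s^2+2s+1$ entries, and $0.164(s\Lambda)^2$ exceeds $2s^2$ only when $\Lambda$ is above about 3.5. Lower-order terms therefore matter at the smoothness values common in applications, and the leading terms should not be used to choose stencil sizes there.

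## 5 Discussion

The high-frequency error of the SPDE approximation reflects a limit on all sparse precision matrices. When $\kappa$ is subexponential in $s$ and bounded away from one, Theorem 2 gives the trade-off between sparsity and distortion to leading order.

Distortion is a worst-case criterion, and an averaged one such as Kullback–Leibler divergence per site may behave differently. We have not treated noninteger $s$, tolerances tending to one, or a nugget. The bounds count entries of the precision matrix of the observed values, so they do not limit the sparsity of models with latent variables, such as an SPDE on a finer mesh. It would be interesting to know whether latent variables can remove the logarithm.

## A Extended Background

Constants $C,c>0$ may change from line to line. They may depend on $d$, $\kappa_0$ and auxiliary parameters such as $\varepsilon$ and $\delta$, but not on $s$, $a$ or $\kappa$. The degree of a trigonometric polynomial in several variables is its largest degree in any one variable.

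The first two propositions compare $1/M$ with $W$ and reduce banded matrices to stationary ones.

**Proposition 1** (Aliasing factor). *The function $A=MW$ on $\mathbb T^d$ satisfies $1\le A\le C$, and its periodic extension has Lipschitz constant at most $Cs$.*

*Proof.* We have $A=1+\sum_{k\ne0}\rho_k^s$, where $\rho_k=(a^2+\|\theta\|^2)/(a^2+\|\theta+2\pi k\|^2)$. On $\mathbb T^d$,
$$
0\le\rho_k\le\min(1,C\|k\|^{-2}),\qquad \|\nabla\rho_k\|\le C\|k\|^{-2}.
$$
Since $s\ge(d+1)/2$, it follows that $\rho_k^s\le C\|k\|^{-d-1}$ and $\|\nabla\rho_k^s\|\le Cs\|k\|^{-d-1}$. Both bounds are summable. Finally, $A$ is even in each variable, so its periodic extension is continuous. ∎

**Proposition 2** (Averaging). *If $Q$ has bandwidth $R<\infty$ and $\operatorname{cond}(Q)\le\kappa$, there is a real even trigonometric polynomial $q$ of degree at most $R$ with $1\le qM\le\kappa$.*

*Proof.* Scale $Q$ so that $M^{-1}\le Q\le\kappa M^{-1}$. Evaluate the three Hermitian forms at the unit vector proportional to $e^{i\theta\cdot j}\mathbf 1\{\|j\|_\infty\le n\}$. The middle value is a real even trigonometric polynomial in $\theta$ of degree at most $R$, bounded uniformly in $n$, so a subsequence converges. By Fejér's theorem, the outer values converge to $1/M(\theta)$ and $\kappa/M(\theta)$. ∎

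The next proposition supplies the asymptotic lower bounds.

**Proposition 3** (Small values at integer points). *Given $d$ and $\varepsilon,\beta\in(0,1)$, there is $C$ with the following property. Let $H\ge C$ and $D>0$. Let $F$ be holomorphic on $\{z\in\mathbb C^d:\|\operatorname{Im}z\|_\infty<H\}$, with $|F|\le1$ and $|F(0)|\ge e^{-D}$. If*
$$
r=\frac{2H}{\pi}\{\log(H/D)-C\}\ \ge H,
$$
*then at most $\varepsilon r^d$ points $h\in\mathbb Z^d\cap[-r,r]^d$ satisfy $|F(h)|\le e^{-\beta H}$.*

*Proof.* We first prove a local claim. Let $y\in\mathbb R^d$, and suppose that $|F|\le e^{-\beta H}$ at $\varepsilon H^d$ or more integer points of the polydisc $\|z-y\|_\infty\le H/8$. Then, for large $H$, we claim that $|F|\le e^{-\gamma H}$ on the whole polydisc, where $\gamma=\gamma(d,\varepsilon,\beta)>0$. This claim does not use the hypothesis on $F(0)$.

For $d=1$, choose $0<\lambda\le\varepsilon$ with $\lambda\log(e/\varepsilon)\le\beta/2$, and put $m=\lfloor\lambda H\rfloor$. Select $m$ of the given integers with consecutive gaps at least $\varepsilon H/(2m)$. On $|z-y|\le H/8$, the absolute values of their Lagrange basis polynomials sum to at most
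$$
\Big(\frac H4\cdot\frac{2m}{\varepsilon H}\Big)^{m-1}\sum_{i=1}^m\frac1{(i-1)!\,(m-i)!}
=\frac{(m/\varepsilon)^{m-1}}{(m-1)!}\le(e/\varepsilon)^m .
$$
Hermite's remainder formula, on circles about $y$ with radius increasing to $H$, bounds the interpolation error by $(8/7)(2/7)^m$. Hence $|F|\le e^{-\beta H/2}+(8/7)(2/7)^m$ on the disc, as required.

For $d>1$, the integer points of the polydisc lie on at most $H^{d-1}$ lines parallel to the first axis, with at most $H$ points on each. At least $\varepsilon H^{d-1}/2$ of these lines contain $\varepsilon H/2$ or more of the given points. On each such line, the one-dimensional case gives $|F|\le e^{-\gamma_1H}$ for all complex $z_1$ with $|z_1-y_1|\le H/8$. Fix such a $z_1$ and apply the claim in the other $d-1$ variables, with parameters $\varepsilon/2$ and $\gamma_1$. This proves the claim by induction.

We next show that the conclusion of the claim implies
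$$
\log|F(0)|\le-\tfrac12\gamma H e^{-\pi\rho/(2H)},\qquad \rho=\|y\|_\infty. \tag{1}
$$
This is clear if $\rho=0$. Otherwise, $\zeta\mapsto F(\zeta y/\rho)$ is bounded by 1 on the strip $|\operatorname{Im}\zeta|<H$ and by $e^{-\gamma H}$ on the disc $|\zeta-\rho|\le H/8$. The map $\psi(\zeta)=\tanh\{\pi(\zeta-\rho)/(4H)\}$ sends the strip conformally onto the unit disc, and the set $|\psi|\le1/20$ lies inside $|\zeta-\rho|\le H/8$. Hadamard's three circles theorem gives
$$
\log|F(0)|\le-\gamma H\min\Big\{1,\frac{\log\coth\{\pi\rho/(4H)\}}{\log20}\Big\}.
$$
Since $\log\coth u\ge2e^{-2u}$, this yields (1).

Finally, cover $[-r,r]^d$ by at most $(9r/H)^d$ cubes of side $H/4$ with centers in $[-r,r]^d$. If the proposition failed, one cube would satisfy the hypothesis of the claim with $\varepsilon/9^d$ in place of $\varepsilon$. Then (1) would give $D\ge\frac12\gamma He^{-\pi r/(2H)}=\frac12\gamma e^CD$, which is false for large $C$. ∎

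The last proposition supplies the constructions. For a $2\pi$-periodic function $U$ of one variable, write $U_y(\theta)=\sum_k\widehat U_ke^{-|k|y}e^{ik\theta}$ for its Poisson extension. Also put
$$
g_y(t)=\log|1-e^{-y+it}|^2=-\sum_{k\ne0}\frac{e^{-|k|y}}{|k|}e^{ikt}.
$$

**Proposition 4** (Discretization). *Let $U$ be real, even and $2\pi$-periodic, with Lipschitz constant at most $S$. Let $0<y\le1$ and $L\ge1/y$, and suppose that $-\partial_yU_y\le B$ everywhere. There is a positive even trigonometric polynomial $p$ of degree at most $B+CS+L+1$ such that*
$$
|\log p-U|\le C\{Sy+1/(Ly)\},
$$
*where $C$ is absolute.*

*Proof.* The angular derivative of the Poisson kernel at height $t$ has $L^1$ norm at most $C/t$. Thus $|\partial_t^2U_t|=|\partial_\theta^2U_t|\le CS/t$.

Set $u=3U_y-2U_{2y}$. Taylor expansion about height $2y$, with integral remainder, shows that $U$ and $u_y=3U_{2y}-2U_{3y}$ are both within $CSy$ of $U_{2y}-2y\,\partial_tU_t|_{t=2y}$. Hence $|u_y-U|\le CSy$. The same derivative bound gives
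$$
u^*(\theta):=\sum_k|k|\widehat u_ke^{ik\theta}=-3\,\partial_tU_t|_{t=y}+2\,\partial_tU_t|_{t=2y}\le B+CS.
$$

Let $m=\lceil B+CS+L\rceil$. The density $\omega=(m-u^*)/(2\pi)$ on $[-\pi,\pi]$ has mass $m$ and is at least $L/(2\pi)$. Comparing Fourier coefficients gives
$$
\int_{-\pi}^{\pi}g_y(\theta-t)\,\omega(t)\,dt=u_y(\theta)-\widehat u_0 .
$$
Cut $[-\pi,\pi]$ into intervals $I_1,\dots,I_m$ of unit mass, with centers of mass $t_j$, and define
$$
p(\theta)=e^{\widehat u_0}\prod_{j=1}^m|1-e^{-y+i(\theta-t_j)}|^2 .
$$
This has degree $m$. We have $|I_j|\le2\pi/L\le2\pi y$ and $|g_y''(t)|\le C/\{y^2+\operatorname{dist}(t,2\pi\mathbb Z)^2\}$. Linear Taylor terms about the centers of mass integrate to zero, so
$$
|\log p(\theta)-u_y(\theta)|\le\sum_j|I_j|^2\sup_{t\in I_j}|g_y''(\theta-t)|
\le\frac CL\int_{\mathbb R}\frac{dt}{y^2+t^2}\le\frac C{Ly}.
$$
Replacing $p$ by $\{p(\theta)+p(-\theta)\}/2$ makes it even and preserves the bound. ∎

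## B Proofs for the Matérn Model

We begin with two lemmas, which are used for Theorems 2–4. In them and in the proofs of those theorems, $\varepsilon,\delta\in(0,1/4)$ are fixed and $\Lambda$ is sufficiently large. Each asymptotic statement follows by letting $\Lambda\to\infty$ and then $\varepsilon,\delta\to0$. Put
$$
G=d\pi^2+a^2,\qquad H_0=\frac{2\pi s}{G},\qquad H=(1-2\delta)H_0,\qquad \eta=\frac{\log\kappa}{8d}.
$$

Multiplying $Y[j]$ by $(-1)^{j_1+\dots+j_d}$ moves the highest frequency to the origin and preserves sparsity patterns. We denote the shifted frequency by $x\in\mathbb T^d$, so that $|\theta_i|=\pi-|x_i|$. Define
$$
v(x)=\frac{W(\theta)}{G^s}=\Big\{1-\frac1G\sum_i(2\pi|x_i|-x_i^2)\Big\}^s,\qquad \|f\|_v^2=\int|f|^2v .
$$
The formula for $v$ gives three bounds:
$$
v\le e^{-H_0\|x\|_1/2}\ \text{on }\mathbb T^d,\qquad
v\le e^{-(1-\delta)H_0\|x\|_1}\ \text{if }\|x\|_\infty\le\delta,\qquad
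v\ge c\ \text{if }\|x\|_\infty\le1/s. \tag{2}
$$
In particular, $cs^{-d}\le\int v\le Cs^{-d}$. For $z\in\mathbb C^d$, let $f_z(x)=e^{-iz\cdot x}\mathbf 1\{\|x\|_\infty\le\delta\}$. By (2),
$$
\begin{aligned}
\|f_z\|_v^2&\le Cs^{-d}&&\text{if }\|\operatorname{Im}z\|_\infty\le H/2,\\
\|f_t\|_v^2&\ge cs^{-d}&&\text{if }t\in\mathbb R^d,\\
\|f_j-e^{-ij\cdot x}\|_v&\le e^{-cs}&&\text{if }j\in\mathbb Z^d .
\end{aligned}\tag{3}
$$

**Lemma 1.** *There is $r=\{1-2\delta+o(1)\}\,4s\Lambda/G$ with the following property. Suppose that $\kappa^{-1}W\le Q\le W$, where $W$ denotes the stationary operator with spectrum $W(\theta)$ on $\mathbb T^d$. Then, for every $t\in(\frac12\mathbb Z)^d$, at most $\varepsilon r^d$ entries $Q[j,k]$ with $j+k=2t$ and $\|j-k\|_\infty\le r$ vanish.*

*Proof.* Shift the frequency and divide $Q$ by $G^s$. The result defines a Hermitian form $\mathcal Q$ on $L^2(\mathbb T^d)$, conjugate-linear in its second argument, such that
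$$
\kappa^{-1}\|f\|_v^2\le\mathcal Q(f,f)\le\|f\|_v^2 .
$$
Moreover, $\mathcal Q(e^{-ij\cdot x},e^{-ik\cdot x})=0$ whenever $Q[j,k]=0$. Consider the entire function
$$
F(z)=c_0s^d\,\mathcal Q\big(f_{t+z/2},\,f_{t-\bar z/2}\big).
$$
By the Cauchy–Schwarz inequality and (3), a small constant $c_0$ ensures that $|F|\le1$ when $\|\operatorname{Im}z\|_\infty<H$. Also $F(0)\ge c/\kappa\ge e^{-D}$ with $D=C\log\kappa$, because $\kappa\ge\kappa_0$.

If $j+k=2t$, then $F(j-k)=c_0s^d\mathcal Q(f_j,f_k)$. When $Q[j,k]=0$, the last line of (3) therefore gives
$$
|F(j-k)|\le Cs^de^{-cs}\le e^{-\beta H}
$$
for a fixed $\beta>0$. Proposition 3 now applies, with $\log(H/D)=\Lambda+O(1)$ and $2H/\pi=(1-2\delta)4s/G$. ∎

**Lemma 2.** *For each integer $0\le n\le s$, there are nonnegative even trigonometric polynomials $p_n$ and $\tilde p_n$ with*
$$
\deg p_n\le\frac4{\pi^2}n\Lambda+Cs,\qquad \deg\tilde p_n\le Cs .
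$$
*Both are at most $e^\eta\theta^{2n}$ on $[-\pi,\pi]$. The lower bound $e^{-\eta}\theta^{2n}$ holds for $p_n$ on $[-\pi,\pi]$ and for $\tilde p_n$ on $|\theta|\le(1-\delta)\pi$.*

*Proof.* Write $\theta^{2n}=(2-2\cos\theta)^ne^{nV(\theta)}$, where
$$
V(\theta)=2\log\frac{\theta}{2\sin(\theta/2)}\ge0 .
$$
This function is smooth on $[-\pi,\pi]$, with $V'(\pm\pi)=\pm2/\pi$. The second derivative of its periodic extension is thus a bounded function plus a point mass $-4/\pi$ at $\pi$. The functions $g_y$ are uniformly bounded in $L^1$, so for $0<y\le1$,
$$
-\partial_yV_y(\theta)=\frac1{2\pi}\int g_y(\theta-t)\,V''(dt)
=-\frac2{\pi^2}g_y(\theta-\pi)+O(1)\le\frac4{\pi^2}\log\frac1y+C .
$$

Apply Proposition 4 to $U=nV$, with $S=Cs$, $y=c_1\eta/s$ and $L=C_1s$. Choose $c_1$ small and then $C_1$ large. Since $\eta$ is bounded below, this gives $L\ge1/y$ and $|\log p-nV|\le\eta$. As $\log(1/y)=\Lambda+O(1)$, the polynomial $p_n=(2-2\cos\theta)^np$ has the required properties.

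For $\tilde p_n$, replace $V$ by $\chi V$, where $0\le\chi\le1$ is smooth and even, equals 1 on $|\theta|\le(1-\delta)\pi$, and vanishes near $\pm\pi$. There is now no point mass, so the logarithmic term disappears. ∎

### Proof of Theorem 1

Suppose that $\operatorname{cond}(Q_a)\le\kappa$ along a sequence $a\to0$. The polynomials from Proposition 2 are uniformly bounded, so a subsequence converges to a polynomial $q$ of degree at most $s$. It satisfies $1\le qM_0\le\kappa$ for $\theta\ne0$, where $M_0(\theta)=\sum_k\|\theta+2\pi k\|^{-2s}$.

The restriction $q(te_1)$ has a zero of order $2s$ at $t=0$, so it equals $b(2-2\cos t)^s$ for some $b>0$. Along this axis, $qM_0$ tends to $b$ at the origin and equals $b(2/\pi)^{2s}\sum_k\|2k+e_1\|^{-2s}$ at $t=\pi$. The ratio of these two values is at most $\kappa$. ∎

### Proof of Theorems 2 and 3

*Lower bounds.* Suppose that $\operatorname{cond}(Q)\le\kappa$. By Proposition 1, a multiple of $Q$ satisfies the hypothesis of Lemma 1 with $C\kappa$ in place of $\kappa$. This changes $\Lambda$ by $O(1)$.

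The pairs with $\|j\|_\infty\le n$ and $\|j-k\|_\infty\le r$ have at most $(4n+4r+1)^d$ different midpoints. Each midpoint accounts for at most $\varepsilon r^d$ zero entries. Dividing by $(2n+1)^d$ and letting $n\to\infty$ gives
$$
\operatorname{nnz}(Q)\ge(2r-1)^d-\varepsilon(2r)^d,
$$
which proves the lower bound in Theorem 2.

If $Q$ has bandwidth $R$, take $q$ from Proposition 2. The ratio of $q(te_1)$ to $(a^2+t^2)^s$ varies by a factor of at most $C\kappa$ on $[-\pi,\pi]$. Apply the preceding count in dimension one to the stationary operator with spectrum $q(te_1)$. It gives $2R+1\ge\{1-o(1)\}\,8s\Lambda/(\pi^2+a^2)$, the lower bound in Theorem 3.

*Construction.* Expand $W$ over vectors $n=(n_0,\dots,n_d)$ of nonnegative integers with sum $s$:
$$
W(\theta)=\sum_n\frac{s!}{n_0!\cdots n_d!}\,a^{2n_0}\prod_{i=1}^d\theta_i^{2n_i}. \tag{4}
$$
After division by $W(\theta)$, the terms form a multinomial distribution with cell probabilities
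$$
\mu_0=\frac{a^2}{a^2+\|\theta\|^2},\qquad \mu_i=\frac{\theta_i^2}{a^2+\|\theta\|^2}.
$$
Call $n$ *typical for* $\theta\in\mathbb T^d$ if $|n_i/s-\mu_i|\le\delta$ for $0\le i\le d$. By Chebyshev's inequality, the typical terms carry a fraction at least $1-(d+1)/(4\delta^2s)$ of the sum. Call a coordinate $i\ge1$ *sharp for* $n$ if $n$ is typical for some $\theta$ with $|\theta_i|>(1-\delta)\pi$.

Define $q_0$ by modifying (4) in two ways. Discard every $n$ that is typical for no $\theta$. In the remaining terms, replace $\theta_i^{2n_i}$ by $p_{n_i}(\theta_i)$ if $i$ is sharp for $n$, and by $\tilde p_{n_i}(\theta_i)$ otherwise. All terms are nonnegative. At each $\theta$, the lower bounds of Lemma 2 apply to every factor of every term that is typical for $\theta$. Hence
$$
e^{-d\eta}\Big(1-\frac{d+1}{4\delta^2s}\Big)\le\frac{q_0}{W}\le e^{d\eta}.
$$

It remains to correct for the aliasing factor. Jackson's theorem states that a periodic function with Lipschitz constant $S$ is uniformly within $CS/m$ of a trigonometric polynomial of degree $m$. Apply it to $1/A$, using Proposition 1, and symmetrize. This gives a real even polynomial $q_1$ of degree at most $Cs$ with $\kappa_0^{-1/8}\le q_1A\le\kappa_0^{1/8}$.

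Let $Q$ be the stationary operator with spectrum $q_0q_1$. Since $q_0q_1M=(q_0/W)(q_1A)$ and $e^{2d\eta}=\kappa^{1/4}$, we have $\operatorname{cond}(Q)\le\kappa$ for large $s$.

*Size of the stencil.* Every retained $n$ has $n_i/s\le\pi^2/(\pi^2+a^2)+\delta$ for $i\ge1$. By Lemma 2, the bandwidth is at most
$$
\Big(\frac4{\pi^2+a^2}+\delta\Big)s\Lambda+Cs .
$$

Suppose that $i$ is sharp for $n$. A frequency witnessing this has $\mu_l\le(1-\delta)^{-2}\mu_i$ for $l\ge1$ and $\mu_0\ge(a^2/\pi^2)\mu_i$. Therefore
$$
n_l\le n_i+6\delta s\quad(l\ge1),\qquad n_0\ge(a^2/\pi^2)n_i-2\delta s .
$$
If all coordinates are sharp, these inequalities and $\sum_in_i=s$ give $n_l\le(1+8d\delta)\pi^2s/G$ for every $l\ge1$. All such terms, even after multiplication by $q_1$, contribute only to lags in the cube
$$
\|h\|_\infty\le(1+8d\delta)\frac{4s\Lambda}{G}+Cs .
$$
Every other term contributes only to lags with $\|h\|_\infty\le Cs\Lambda$ and with $|h_i|\le Cs$ for some $i$. There are at most $Cs^d\Lambda^{d-1}$ such lags in total. Thus
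$$
\operatorname{nnz}(Q)\le\{(1+8d\delta)^d+o(1)\}\,(8s\Lambda/G)^d,
$$
which completes both proofs. ∎

### Proof of Corollary 2

Hold $s,a,\kappa$ fixed, and take $r$ as in the lower bound above. We claim that every midpoint far enough from the boundary, at a distance independent of $n$, has at most $\varepsilon r^d$ zero entries with $\|j-k\|_\infty\le r$.

If not, choose violating midpoints whose distances from the boundary tend to infinity, and translate them by integer vectors into $\{0,\frac12\}^d$. The entries of the translated $Q_n$ are bounded by $\|M^{-1}\|$. Along a subsequence, the midpoint and the offending zero entries are fixed, and the matrices converge entrywise to some $Q$.

For finitely supported $f$,
$$
f^T\Sigma_n^{-1}f=\sup_g\,(2f^Tg-g^TMg)\longrightarrow f^TM^{-1}f,
$$
where $g$ ranges over vectors supported on the translated grid. Hence $\kappa^{-1}M^{-1}\le Q\le M^{-1}$, and the zeros of $Q$ contradict Lemma 1. Midpoints near the boundary are a vanishing fraction of the total, so the earlier count applies. ∎

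### Proof of Theorem 4

In the shifted frequency, put $m=G^sM=A/v$. Let $b$ be a finitely supported real sequence with $b[0]\ne0$, and write $b(x)=\sum_jb[j]e^{-ij\cdot x}$. It defines a predictor whose error is $\sum_jb[j]Y[j]/b[0]$. The ratio of its mean squared error to the optimal one is
$$
E(b)=\frac{\int|b|^2m\ \int1/m}{|\int b\,|^2}.
$$
This is the reciprocal of the squared cosine of the angle between $b$ and $1/m$ in $L^2(m)$. Note that $\int1/m$ has order $s^{-d}$.

*Lower bound.* Suppose that $b[0]=1$ and $E(b)\le\kappa$, so that $\int|b|^2/v\le C\kappa s^d$. Put
$$
F(z)=c_0\kappa^{-1/2}\int b\,f_{-z}.
$$
By (3) and the Cauchy–Schwarz inequality, a small $c_0$ gives $|F|\le1$ for $\|\operatorname{Im}z\|_\infty<H/2$, and
$$
|F(h)-c_0\kappa^{-1/2}b[h]|\le Cs^{d/2}e^{-cs},\qquad h\in\mathbb Z^d .
$$
Since $\log\kappa=se^{-\Lambda}$, this implies $|F(0)|\ge c\kappa^{-1/2}$. Apply Proposition 3 with $H/2$ in place of $H$. It shows that $b$ has at least $(2r-1)^d-\varepsilon r^d$ nonzero coefficients, where now $r=\{1-2\delta+o(1)\}\,2s\Lambda/G$.

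*Upper bound.* Let $n=\lceil\pi^2s/(2G)\rceil$ and $g=\prod_i(\theta_i/\pi)^{2n}$. The weighted arithmetic–geometric mean inequality gives
$$
\prod_i(\theta_i^2/\pi^2)^{\pi^2/G}\le\frac{a^2+\|\theta\|^2}{G}.
$$
Thus $g^2\le v$, and so $g^2m\le C$.

For a constant $B$, put $\tau=\mathbf 1\{\|x\|_\infty\le B/s\}/(mg)$. By (2), the squared $L^2(m)$ distance between $g\tau$ and $1/m$ is at most $Ce^{-cB}s^{-d}$, with $C$ and $c$ independent of $B$. For large $s$, the function $\tau$ is bounded by a constant $C_B$ and has Lipschitz constant at most $C_Bs$ on its cube. After increasing $C_B$, it follows that
$$
\int|\tau(\cdot+h)-\tau|^2\le C_Bs^{-d}\min(1,s\|h\|).
$$
Let $\phi\ge0$ be the Fejér mean of $\tau$ of degree $\lceil B's\rceil$. By the last display, $s^d\int|\phi-\tau|^2$ is arbitrarily small when the constant $B'$ is large. Since $g^2m\le C$, choosing first $B$ and then $B'$ makes the angle between $g\phi$ and $1/m$ small enough that $E(g\phi)\le\kappa_0^{1/2}$.

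Finally, set $b=\phi\prod_i\{p_n(\theta_i)/\pi^{2n}\}$. It lies between $e^{-d\eta}g\phi$ and $e^{d\eta}g\phi$, so $E(b)\le e^{4d\eta}\kappa_0^{1/2}\le\kappa$. By Lemma 2, $b$ is a real even trigonometric polynomial of degree at most $2s\Lambda/G+Cs$. The predictor therefore uses a cube of $\{1+o(1)\}(4s\Lambda/G)^d$ sites. ∎
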